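# Soft Hypertree Width: Asymptotically Optimal Gaps at Every Order and Logarithmic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft hypertree width $shw=shw^0$ and its iterates $shw^1,shw^2,\dots$ descend from hypertree width ($hw$) to generalised hypertree width ($ghw$). Each of them can be checked in polynomial time for a fixed width bound. Since $hw\le 3\,ghw+1$, the whole descent gains at most a factor of about three. Little was known about where this gain occurs, and it was open whether $hw-shw$ is bounded. We show that the gain can be distributed over the steps at will. For every $k\ge 7$, every non-increasing integer sequence that starts at no more than $3k-12$ and is eventually $k$ equals the sequence $(hw,shw^0,shw^1,\dots)$ of some hypergraph with $ghw=k$. In particular, any single step, including the one from $hw$ to $shw$, can reduce the width from $3k-12$ to $k$. We also show that on hypergraphs of rank $r$ the hierarchy reaches $ghw$ by order $\lceil\log_2 r\rceil$. The previous general bound was linear in the size of the hypergraph. For every fixed $ghw\ge7$, the logarithmic bound is optimal up to a constant factor.

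**Keywords:** hypergraph decomposition, soft hypertree width, generalised hypertree width

## 1 Introduction

A decomposition of width $k$ turns a conjunctive query (CQ) into an acyclic one by joins of at most $k$ relations. The result can then be evaluated by Yannakakis' algorithm [7]. Two classical measures describe the best possible $k$. Hypertree width ($hw$) can be compared with a fixed bound in polynomial time [4]. Generalised hypertree width ($ghw$) can be smaller, but already the test $ghw\le2$ is NP-complete [3, 5]. Adler, Gottlob and Grohe [2] proved that the two measures differ by at most a factor of about three. Since the width appears in the exponent of the evaluation time, it matters how much of this factor a tractable measure can recover.

Lanzinger, Okulmus, Pichler, Selzer and Gottlob [6] proposed *soft hypertree width* ($shw$) for this purpose. It is defined by a list of admissible bags, and by repeatedly enlarging the list they obtain measures $shw^i$ of every *order* $i\ge0$, with $shw^0=shw$. For fixed $i$ and $k$, the test $shw^i\le k$ is tractable, and every hypergraph $H$ satisfies

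$$ghw(H)\le\dots\le shw^{1}(H)\le shw^0(H)\le hw(H)\le 3\,ghw(H)+1. \tag{1}$$

Their comparison theorem [6, Theorem 2] states that $ghw\le shw\le hw$ and that $shw<hw$ is possible. The gap in their examples is $1$, and they ask whether it can be arbitrarily large. They do obtain an unbounded gap between $hw$ and $shw^1$ [6, Theorem 9], building on a construction of Adler [1]. They also show that the hierarchy reaches $ghw$ by order $3\max(|V(H)|,|E(H)|)$ [6, Lemma 6 and Theorem 7]. Their paper ends with two more questions: whether this number of iterations can be reduced using the structure of $H$, and whether individual steps of (1) obey tighter bounds than the chain as a whole.

We address all three questions by studying the *profile* of a hypergraph,

$$\big(hw(H),\ shw^0(H),\ shw^1(H),\ \dots\big).$$

If $ghw(H)=k$, then the profile is non-increasing, starts at no more than $3k+1$, and is eventually $k$. Our main theorem is a converse. For $k\ge7$, *every* such sequence that starts at no more than $3k-12$ is a profile.

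The main difficulty is to prove lower bounds for $shw^i$. A soft bag may be cut down by intersections with other bags and with components, and these operations can remove the violations of the special condition that make $hw$ large. We therefore build hypergraphs in which a bag of order $i$ cannot distinguish vertices that it needs from decoys that are expensive to cover elsewhere. At order $i+1$, all decoys can be removed.

The construction borrows three devices. Vertex sets that can be covered cheaply only by a complete group of edges go back to Adler's balloons [1]. A long path of bags, each containing one vertex from every pair in a family of adjacent pairs, is the basis of the hardness proofs for $ghw$ [3, 5]. Adding a vertex to make its neighbourhood available as a component is taken from the proof of [6, Theorem 9].

*Contributions.* We prove the following results.

- For every $k\ge7$, every non-increasing integer sequence that starts at no more than $3k-12$ and is eventually $k$ is the profile of a hypergraph with $ghw=k$ (Theorem 16).
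- Consequently, for $k\ge7$ there are hypergraphs with $shw=k$ and $hw=3k-12$, and the same gap occurs between any two consecutive orders (Corollary 17). By (1), this is optimal up to an additive $13$.
- Every hypergraph of rank $r$ satisfies $shw^{\lceil\log_2r\rceil}=ghw$. Similar logarithmic bounds hold in terms of edge intersections and decomposition depth (Theorem 5). For fixed $ghw=k\ge7$, the worst-case order needed on $n$ vertices is $\Theta(\log n)$ (Corollary 18).

None of these results uses a complexity assumption.

*Structure.* Section 2 fixes notation, and Section 3 recalls the soft hierarchy. Section 4 proves the upper bounds on convergence. Section 5 constructs hypergraphs whose width drops at a prescribed order, and Section 6 proves the lower bound for them. Section 7 derives the main theorem. Three routine proofs are given in the appendix.

## 2 Preliminaries

We write $[a,b]$ for an interval of integers and $[n]$ for $[1,n]$. Hypergraphs are finite and non-empty, with no empty edges and no isolated vertices. The *rank* is the largest size of an edge. The induced subhypergraph on a set $U$ has the non-empty sets $e\cap U$ as its edges. Adjacency, cliques and connectivity refer to the Gaifman graph, in which two vertices are adjacent if they share an edge. For $K\subseteq V(H)$, let $nb(K)$ be the union of all edges that meet $K$.

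Let $\lambda\subseteq E(H)$, and let $K$ be a connected component of the Gaifman graph after deletion of $\bigcup\lambda$. The edges that meet $K$ form a *$[\lambda]$-component* $C$. We only need the vertex set $\bigcup C=nb(K)$, which we call a *region of $\lambda$*. If $H$ is connected, then $V(H)$ is a region of $\emptyset$.

A *tree decomposition* (TD) $(T,B)$ assigns a bag $B(u)\subseteq V(H)$ to each node of a tree $T$. Each edge must lie in some bag, and the nodes whose bags contain a given vertex must form a subtree. If $T$ is rooted, $B(T_u)$ is the union of the bags in the subtree $T_u$ rooted at $u$.

A *generalised hypertree decomposition* (GHD) of width at most $k$ also assigns to each node a set $\lambda(u)$ of at most $k$ edges with $B(u)\subseteq\bigcup\lambda(u)$. A rooted GHD is a *hypertree decomposition* (HD) if it satisfies the *special condition* $B(T_u)\cap\bigcup\lambda(u)\subseteq B(u)$ at every node. This is automatic when $B(u)=\bigcup\lambda(u)$. The least widths of a GHD and an HD are $ghw(H)$ and $hw(H)$. Neither increases when we pass to an induced subhypergraph [3, Lemma 2.8].

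A rooted TD is in *component normal form* (CompNF) [3] if, for each node $u$ with child $c$, exactly one $[B(u)]$-component $C$ satisfies $B(T_c)=\bigcup C\cup(B(u)\cap B(c))$. All neighbours of $B(T_c)\setminus B(u)$ lie in $B(T_c)$, so the condition is equivalent to

$$B(T_c)\setminus B(u)\ \text{ is non-empty and connected.} \tag{2}$$

We use the Helly property: pairwise intersecting subtrees of a tree have a common node. In particular, for every clique $Q$, the nodes $u$ with $Q\subseteq B(u)$ form a non-empty subtree, denoted by $T[Q]$.

## 3 Revisiting the Soft Hierarchy

**Definition 1** ([6, Definitions 3, 4 and 6]). Let $H$ be a hypergraph and $k\ge1$. Put $E^{(0)}=E(H)$. For $i\ge0$, let $\mathsf{Soft}^i_{H,k}$ consist of all sets

$$\Big(\bigcup\lambda_1\Big)\cap R,$$

where $\lambda_1$ is a set of at most $k$ members of $E^{(i)}$ and $R$ is a region of a set of at most $k$ edges of $H$. Put

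$$E^{(i+1)}=\{e\cap B : e\in E^{(i)},\ B\in\mathsf{Soft}^i_{H,k}\}.$$

Then $shw^i(H)$ is the least $k$ for which $H$ has a TD in CompNF with all bags in $\mathsf{Soft}^i_{H,k}$.

The restriction to CompNF is the convention of [6, Section 3]. Our upper bounds respect it, and our lower bounds do not need it. For uniformity, we write $shw^{-1}$ for $hw$.

**Theorem 1** ([6, Theorem 2, Lemma 3, Theorem 7] and [2]). *Every hypergraph $H$ satisfies (1). Moreover, $E^{(i)}\subseteq E^{(i+1)}$ and $\mathsf{Soft}^i_{H,k}\subseteq\mathsf{Soft}^{i+1}_{H,k}$ for all $i\ge0$ and $k\ge1$.*

By induction on $i$, both families also grow with $k$, and every member of $E^{(i)}$ is a subset of an edge. Thus every member of $\mathsf{Soft}^i_{H,k}$ is covered by at most $k$ edges. The next lemma, proved in Appendix A, lets us work with connected hypergraphs.

**Lemma 2.** *Let $H$ be the disjoint union of connected hypergraphs $H_1,\dots,H_s$.*

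1. *For all $i\ge0$ and $k\ge1$, we have $\mathsf{Soft}^i_{H,k}=\bigcup_j\mathsf{Soft}^i_{H_j,k}$. In particular, a TD of $H$ with bags in $\mathsf{Soft}^i_{H,k}$ restricts to a TD of $H_j$ with bags in $\mathsf{Soft}^i_{H_j,k}$.*
2. *Each of $ghw(H)$, $hw(H)$ and $shw^i(H)$ is at most the largest value of the same measure on the $H_j$.*

For given $k$, call a vertex set a *filter* if it is the union of at most $k$ edges or a region of a set of at most $k$ edges. Each iteration roughly doubles the number of filters that can be applied to an edge.

**Lemma 3.** *Let $H$ be connected. The intersection of an edge with at most $2^i-1$ filters belongs to $E^{(i)}$.*

*Proof.* The case $i=0$ is trivial. For the step from $i$ to $i+1$, pad the list of filters with $V(H)$. The set in question then has the form $e\cap X\cap A\cap Y$, where $A$ is a filter and each of $X,Y$ is an intersection of $2^i-1$ filters.

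If $A=\bigcup\lambda$, put $B=\big(\bigcup_{f\in\lambda}(f\cap Y)\big)\cap V(H)$. If $A$ is a region, put $B=(e\cap Y)\cap A$. By induction, $B\in\mathsf{Soft}^i_{H,k}$ and $e\cap X\in E^{(i)}$. The intersection of these two sets is the required one. ∎

## 4 Logarithmic Convergence

We apply Lemma 3 to a GHD whose bags are maximal in the sense of [3]. We need maximality and CompNF together, without an increase in depth. Appendix B proves that this is possible.

**Lemma 4.** *If $H$ has a GHD of width at most $k$ and depth at most $\delta$, then it has such a GHD in CompNF that satisfies*

$$B(u')\cap\bigcup\lambda(u)\subseteq B(u)\quad\text{for all adjacent nodes }u,u'. \tag{3}$$

**Theorem 5.** *Let $H$ have rank $r$ and $ghw(H)=k$. Suppose that distinct edges share at most $b$ vertices and that $H$ has a GHD of width $k$ and depth $\delta$. Then $shw^i(H)=k$ whenever*

$$2^i\ \ge\ \min\{r,\ kb+1,\ 2\delta+1\}.$$

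*Proof.* By (1) and Lemma 2, it suffices to prove $shw^i\le k$ for each connected component. So assume that $H$ is connected, and take a GHD from Lemma 4.

Let $u$ be a node and let $e\in\lambda(u)$ meet $B(u)$. Let $u=u_0,\dots,u_\ell$ be the path to a node whose bag contains $e$, and put $A_j=\bigcup\lambda(u_j)$. As in [3, Lemma 5.12],

$$e\cap B(u)=e\cap A_1\cap\dots\cap A_\ell. \tag{4}$$

Indeed, a vertex on the left lies in every bag of the path. A vertex on the right lies in $B(u_\ell)$ and in all of $A_0,\dots,A_\ell$, so (3) propagates it back to $B(u_0)$.

Choose an inclusion-minimal subfamily of $A_1,\dots,A_\ell$ for which (4) still holds. Its size obeys three bounds.

- It is at most $\ell\le2\delta$.
- It is at most $r-1$, because each member removes a further vertex from $e$ and at least one vertex remains.
- It is at most $kb$. The first member does not contain $e$, so it is a union of at most $k$ other edges and leaves at most $kb$ vertices of $e$. At most $kb-1$ members can follow.

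By Lemma 3, $e\cap B(u)\in E^{(i)}$. Hence $B(u)$ is a union of at most $k$ members of $E^{(i)}$. With the region $V(H)$, we obtain $B(u)\in\mathsf{Soft}^i_{H,k}$. ∎

The bound in terms of depth replaces the order $2\delta$ of [6, Corollary 8] by $\lceil\log_2(2\delta+1)\rceil$. The lists of admissible bags also stabilise after logarithmically many steps. This strengthens [6, Lemma 6] and is proved in Appendix B.

**Theorem 6.** *Let $H$ have rank $r$, and put $\rho=\lceil\log_2r\rceil$. Then $\mathsf{Soft}^i_{H,k}=\mathsf{Soft}^{2\rho}_{H,k}$ for all $k\ge1$ and $i\ge2\rho$.*

## 5 Delaying the Drop in Width

This section and the next prove the following theorem.

**Theorem 7.** *Let $i\ge0$, $k\ge7$ and $k<w\le3k-12$. There is a connected hypergraph $H=H(i,k,w)$ with $2^{O((i+1)k^2\log k)}$ vertices such that*

$$hw(H)=shw^0(H)=\dots=shw^i(H)=w\qquad\text{and}\qquad shw^{i+1}(H)\le k.$$

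*Moreover, no TD of $H$, in CompNF or otherwise, has all its bags in $\mathsf{Soft}^i_{H,w-1}$.*

Put $m=k-4$. Since $5\le w-m\le2m$, we can choose $\alpha,\beta\in[m]$ with

$$w=m+\alpha+\beta.$$

Further, put

$$d=2^i,\qquad D=40w^{i+1},\qquad L=D^\beta,\qquad N=D^{\alpha+\beta}.$$

The hypergraph is organised along a chain of $N$ positions, and cutting the chain costs $m$ edges. Many intervals of the chain are bypassed by a pair consisting of a genuine site and a decoy. A bag that cuts such an interval must also contain one member of the pair. If it always takes the genuine member, four more edges suffice. A bag of order $i$, however, is forced to take some decoys. Decoys from nested intervals accumulate, and they eventually cost $\alpha+\beta$ edges.

### 5.1 The Construction

*Intervals.* Split $[N]$ into $D$ consecutive intervals of equal length, its *children*. Continue recursively down to single positions. This gives a tree of intervals of depth $\alpha+\beta$. The intervals at depth $\alpha$ have length $L$ and are called *segments*.

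A *domain* is either $[N]$ or a segment. A non-leaf interval $I$ of the tree has domain $Z(I)=[N]$ if its depth is less than $\alpha$. Otherwise $Z(I)$ is the segment containing $I$.

*Sites.* We first define an auxiliary graph. Its vertices are called *sites*, and each has an interval of positions as its *span*.

- For $t\in[N]$, the *chain site* $x_t$ has span $\{t,t+1\}\cap[N]$.
- For each non-leaf interval $I=[p,q]$ and each child $J$ of $I$, there are four *gate sites* with index $(I,J)$ and domain $Z=Z(I)$. The *left* sites $y_{I,J},y'_{I,J}$ have span $[\min Z,p]$. The *right* sites $z_{I,J},z'_{I,J}$ have span $[q,\max Z]$.

Primed sites are *decoys*, and the other gate sites are *genuine*. The site $y_{I,J}$ is the *partner* of $z'_{I,J}$, and $y'_{I,J}$ is the partner of $z_{I,J}$. Two sites are adjacent if their spans meet or if they are partners. Let $M_t$ be the set of sites whose span contains $t$.

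*Bundles.* A *bundle* is a set of fresh labels together with a set of sites, its *target*. Different bundles have disjoint sets of labels. There are three kinds.

- The *main bundle* at position $t$ has $m$ labels and target $M_t$.
- The *master bundle* of a domain $Z$ has $\alpha$ labels if $Z=[N]$ and $\beta$ labels otherwise. Its target consists of all left sites with domain $Z$.
- For each domain $Z$, each side (left or right) and each $t\in Z$, there is a *shortcut* of $Z$ at $t$, with one label. Among the gate sites of this domain and side, its target contains a genuine site with index $(I,J)$ if $t\in I$, and a decoy with index $(I,J)$ if $t\in I\setminus J$. It contains no other site.

The target of a master bundle or shortcut of $Z$ is contained in $M_{\min Z}$ or in $M_{\max Z}$. Thus every target is contained in some $M_t$.

*Clouds.* Let $\Omega$ be the set of pairs $(S,\nu)$, where $\nu\in[2w]$ and $S$ is a set of fewer than $w$ labels that includes no complete bundle. The *cloud* of a site $\sigma$ is

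$$\hat\sigma=\{\sigma\}\times\Omega\times[d].$$

For a set $X$ of sites, $\hat X$ is the union of their clouds.

**Definition 2.** The vertices of $H=H(i,k,w)$ are the members of all clouds, together with one *star* $\star$ for each domain $Z$, each side and each $\kappa\in[d]$. The position $t(\star)$ is $\min Z$ for a left star and $\max Z$ for a right star. The edges are as follows.

- **(E1)** Each label $g$ of a bundle with target $X$ gives the edge
$$e_g=\{(\sigma,(S,\nu),\kappa)\in\hat X : g\notin S\}.$$
- **(E2)** If the sites $\sigma,\sigma'$ are equal or adjacent, then $\{v,v'\}$ is an edge for all $v\in\hat\sigma$ and $v'\in\hat\sigma'$. We allow $v=v'$.
- **(E3)** A star $\star$ with index $\kappa$ has the edge $\{\star\}$. It has an edge $\{\star,v\}$ for each $v\in\hat x_{t(\star)}$. It also has such an edge for each $v$ in the cloud of a gate site of its domain and side, except when $v=(\sigma,\omega,\kappa)$ with $\sigma$ a decoy.

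Edges of types (E2) and (E3) are *small*. The set $nb(\{\star\})$ is the *key* of $\star$.

The hypergraph is connected, and (E1) creates no adjacency beyond those of (E2). The edges of a bundle with target $X$ have union $\hat X$, because no set $S$ includes a complete bundle. All neighbours of a star $\star$ lie in $\hat M_{t(\star)}$. Its key is therefore a region of the edge set of the main bundle at $t(\star)$.

There are $O(N)$ sites, $O(kN)$ labels and $O(dN)$ stars, and $d\le N$. Hence $H$ has $N^{O(k)}=2^{O((i+1)k^2\log k)}$ vertices.

For each edge of type (E1), fix one label that defines it. For $\lambda\subseteq E(H)$, let $\Lambda(\lambda)$ be the set of labels of its edges of type (E1). Call a subset of $\hat\sigma$ *dense* if, for every $\omega\in\Omega$, it contains $(\sigma,\omega,\kappa)$ for some $\kappa$.

**Lemma 8.** *If $|\lambda|<w$ and $\bigcup\lambda$ contains a dense subset of $\hat\sigma$, then $\Lambda(\lambda)$ includes a complete bundle whose target contains $\sigma$.*

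*Proof.* Let $S$ consist of those labels in $\Lambda(\lambda)$ whose bundle has $\sigma$ in its target. If the lemma fails, then $(S,\nu)\in\Omega$ for every $\nu\in[2w]$. The dense set thus contains $2w$ vertices of the form $(\sigma,(S,\nu),\kappa)$. None of them lies in an edge $e_g$ with $g\in\Lambda(\lambda)$. The small edges in $\lambda$ cover at most $2(w-1)$ vertices, a contradiction. ∎

### 5.2 Two Decompositions

Both upper bounds use the same tree. It consists of the path $1,\dots,N$, rooted at $1$, and one leaf for each star $\star$. This leaf is attached to the node $t(\star)$ and has the bag $\hat M_{t(\star)}\cup\{\star\}$. The bag is a union of $m+1$ edges and contains all edges incident to $\star$.

**Lemma 9.** $hw(H)\le w$.

*Proof.* Let $\lambda(t)$ consist of the edges of the main bundle at $t$ and of the master bundles of the two domains containing $t$. Put $B(t)=\bigcup\lambda(t)$.

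On the path, the cloud of a left site with domain $Z$ occurs exactly at the nodes in $Z$. Every other cloud occurs exactly on the span of its site. Thus the connectedness condition holds. We have $\hat M_t\subseteq B(t)$, and partners with index $([p,q],J)$ occur together at $q$. So every edge lies in a bag.

Each bag is the union of at most $m+\alpha+\beta=w$ edges, and hence we have an HD of width at most $w$. ∎

**Lemma 10.** $shw^{i+1}(H)\le k$.

*Proof.* Let $F_t$ consist of $M_t$ and all genuine sites whose index $(I,J)$ satisfies $t\in I$. Put $B(t)=\hat F_t$.

*This is a TD.* Let $I=[p,q]$ and $Z=Z(I)$. On the path, $y_{I,J}$ occurs on $[\min Z,q]$ and meets its partner at $q$. Likewise, $z_{I,J}$ occurs on $[p,\max Z]$ and meets its partner at $p$. Decoys and chain sites occur exactly on their spans. All remaining edges lie in some $\hat M_t$ or in a leaf bag.

*It is in CompNF.* For a star leaf, the set in (2) is a single star. For the child $t+1$ of $t$, it contains the connected set $\hat x_{t+1}\cup\dots\cup\hat x_N$. Each of its other vertices is a star at a position greater than $t$, or belongs to a site whose span lies in $[t+1,N]$. In both cases the vertex is adjacent to one of these chain clouds.

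*Its bags lie in $\mathsf{Soft}^{i+1}_{H,k}$.* The leaf bags are unions of $m+1\le k$ edges. For a path node $t$, consider the four shortcuts at $t$. Intersect the edge of each with all $d$ keys of its domain and side. This removes the clouds of the decoys and keeps those of the genuine sites. Keys are filters and $d\le2^{i+1}-1$, so the four resulting sets belong to $E^{(i+1)}$ by Lemma 3. Together with the $m$ edges of the main bundle at $t$, they have union $\hat F_t$. Finally, $m+4=k$. ∎

## 6 The Lower Bound

We keep $H=H(i,k,w)$. We first show that a single bag of order $i$ cannot avoid all decoys. We then show that decoys accumulate along every TD.

### 6.1 What a Soft Bag Cannot Distinguish

**Lemma 11.** *Let $B\in\mathsf{Soft}^i_{H,w-1}$, and let $I=[p,q]$ be a non-leaf interval. Suppose that $\hat x_c\subseteq B$ for some $c>p$. Then all but at most $D/10$ children of $I$ can be declared* clean *so that the following holds. If $J,J'$ are clean and $\hat y_{I,J}\subseteq B$, then $B$ contains a dense subset of $\hat y'_{I,J'}$.*

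*Proof.* We begin by unfolding Definition 1.

*Claim A.* There is a set $\mathcal F$ of at most $2w^{i+1}$ edges such that

$$B=R_0\cap(\tau_1\cup\dots\cup\tau_s).$$

Here $R_0$ is a region of a subset of $\mathcal F$. Each *term* $\tau_j$ is an intersection of edges from $\mathcal F$ and of at most $d-1$ regions of subsets of $\mathcal F$.

We show by induction that each member of $E^{(j)}$ is a union of terms with at most $2^j-1$ regions each, and that these terms refer to at most $2w^j-1$ edges in total. This is clear for $j=0$. If it holds for $j$, then a member of $\mathsf{Soft}^j_{H,w-1}$ is the intersection of one region with a union of such terms. It refers to at most

$$(w-1)(2w^j-1)+(w-1)=2(w-1)w^j$$

edges. By distributivity, a member of $E^{(j+1)}$ has terms with at most $2(2^j-1)+1=2^{j+1}-1$ regions. It refers to at most $2w^j-1+2(w-1)w^j=2w^{j+1}-1$ edges. The description of $\mathsf{Soft}^j_{H,w-1}$ for $j=i$ gives the claim.

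A small edge *spoils* a child $J$ of $I$ if it meets the cloud of a site with index $(I,J)$. The edge of a shortcut at $t$ spoils $J$ if $t\in J$. No other edge spoils a child. Declare a child clean if no edge of $\mathcal F$ spoils it. Each edge spoils at most two children, so at most $4w^{i+1}=D/10$ children are not clean.

Fix clean children $J,J'$. Write $y=y_{I,J}$, with partner $z'=z'_{I,J}$, and $y'=y'_{I,J'}$, with partner $z=z_{I,J'}$.

*Claim B.* For all $e\in\mathcal F$, $\omega\in\Omega$ and $\kappa,\kappa'\in[d]$,

$$(y,\omega,\kappa)\in e\iff(y',\omega,\kappa')\in e,\qquad (z',\omega,\kappa)\in e\iff(z,\omega,\kappa')\in e.$$

Small edges of $\mathcal F$ contain none of these vertices. Membership in an edge of type (E1) depends only on $\omega$ and on whether the site is in the target. Main and master targets treat $y,y'$ alike, and also $z',z$, because they agree in span, side and domain. If $\mathcal F$ contains the edge of a shortcut at $t$, then $t\notin J\cup J'$. So this target also treats them alike.

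*Claim C.* Let $R=nb(K)$ be a region of $\lambda\subseteq\mathcal F$, where the component $K$ is not a single star. If $R$ meets $\hat y$, then $\hat y'\subseteq R$.

Some $v\in K$ is equal or adjacent to a vertex of $\hat y$. There are three possibilities.

1. The vertex $v$ belongs to a site whose span meets the span of $y$. Since $y'$ has the same span as $y$, we get $\hat y'\subseteq nb(\{v\})$.
2. The vertex $v$ is a left star of $Z(I)$. As $K\ne\{v\}$, the component contains a neighbour of $v$. This neighbour lies in $\hat M_{\min Z(I)}$, so the first case applies to it.
3. We have $v=(z',\omega,\kappa)$. Since $v\notin\bigcup\lambda$, Claim B gives $(z,\omega,\kappa)\notin\bigcup\lambda$. This vertex is adjacent to $v$, because $z$ and $z'$ have the same span. It therefore lies in $K$, and it is adjacent to all of $\hat y'$.

*Completion of the proof.* Assume $\hat y\subseteq B$. The regions not covered by Claim C are keys. A key that meets $\hat y$ belongs to a left star of $Z(I)$, say with index $\kappa$. It contains every vertex of $\hat y'$ whose last coordinate differs from $\kappa$. It does not meet $\hat x_c$, since $c>p\ge\min Z(I)$.

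The region $R_0$ contains both $\hat y$ and $\hat x_c$, so it is not a key. By Claim C, $\hat y'\subseteq R_0$.

Now fix $\omega\in\Omega$ and choose a term $\tau$ that contains $(y,\omega,1)$. It involves at most $d-1$ keys, so some $\kappa'\in[d]$ is the index of none of them. The vertex $(y',\omega,\kappa')$ lies in each of these keys. It lies in the edges of $\tau$ by Claim B, and in the other regions of $\tau$ by Claim C. Hence it lies in $B$. ∎

### 6.2 Sweeps

For the rest of this section, suppose that $(T,B)$ is a TD of $H$ with all bags in $\mathsf{Soft}^i_{H,w-1}$. For each node $u$, fix a cover $\lambda_u$ of $B(u)$ by fewer than $w$ edges, and put $\Lambda_u=\Lambda(\lambda_u)$. We will find a node with $|\Lambda_u|\ge w$.

A node $u$ *holds* a site $\sigma$ if $\hat\sigma\subseteq B(u)$. It *carries* $\sigma$ if $B(u)$ contains a dense subset of $\hat\sigma$. We use two observations.

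**(O1)** If $u$ holds $x_t$, then $\Lambda_u$ includes the main bundle at $t$ or at $t+1$, by Lemma 8. Since $3m\ge w$, no node holds three chain sites whose indices differ pairwise by at least $2$.

**(O2)** Let $Q_1,\dots,Q_j$ be cliques such that the union of any two consecutive ones is a clique. Then consecutive subtrees among $T[Q_1],\dots,T[Q_j]$ intersect, so their union is a subtree. If this union contains both ends of a path, then every node and every edge of the path lies in one of the subtrees.

**Definition 3.** A directed path in $T$ is an *$\ell$-sweep of $[s,s']$* if its first node holds $x_s$, its last node holds $x_{s'}$, and none of its nodes holds two sites $x_t,x_{t'}$ with $t,t'\in[s,s']$ and $t'-t>\ell$.

If $s\le c\le c'\le s'$, then a subpath from a node holding $x_c$ to a node holding $x_{c'}$ is an $\ell$-sweep of $[c,c']$. A sweep also passes close to every position.

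**(O3)** If $\pi$ is an $\ell$-sweep of $[s,s']$ and $t\in[s,s']$, then some node of $\pi$ holds sites $x_c,x_{c'}$ with $c,c'\in[s,s']$ and $t-\ell\le c\le t\le c'\le t+\ell$.

To see this, apply the Helly property to $\pi$, $\bigcup_{c\in[s,t]}T[\hat x_c]$ and $\bigcup_{c'\in[t,s']}T[\hat x_{c'}]$. At a common node, the definition of a sweep gives $c'-c\le\ell$.

**Lemma 12.** *Let $\ell\ge1$, and let $I=[p,q]$ be a non-leaf interval with $|I|\ge40\ell$. Let $\pi$ be an $\ell$-sweep of an interval containing $I$. Then there are a child $J^*$ of $I$, a decoy with index $(I,J^*)$, and a subpath $\pi'$ of $\pi$ such that:*

1. *$\pi'$ is an $\ell$-sweep of an interval that contains $J^*$ and is contained in $[p+1,q-2]$;*
2. *every node of $\pi'$ carries this decoy.*

*Proof.* Let $[s,s']$ be the interval swept by $\pi$. Put $h=|I|/10$, so that $h\ge4\ell$ and $q=p+10h-1$. By (O3), some node $u$ of $\pi$ holds $x_c$ with $p+5h\le c\le p+5h+\ell$. Since $\pi$ is an $\ell$-sweep, $u$ holds no $x_t$ with $t\in[s,p]\cup[q,s']$.

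Apply Lemma 11 to $B(u)$ and $I$. Each of the intervals $[p+h,p+4h-1]$ and $[p+6h,p+9h-1]$ is a union of $3D/10$ children of $I$. Choose a clean child $J'$ in the first and a clean child $J$ in the second. By (O2), applied to

$$\hat x_s,\dots,\hat x_p,\ \hat y_{I,J},\ \hat z'_{I,J},\ \hat x_q,\dots,\hat x_{s'},$$

the node $u$ holds $z'_{I,J}$ or $y_{I,J}$.

*Case 1: $u$ holds $z'_{I,J}$.* The part of $\pi$ from $u$ onwards is an $\ell$-sweep of $[c,s']$. By (O3), it has a node $u'$ that holds $x_{c'}$ with $p+9h\le c'\le p+9h+\ell$. We have $q-c'\ge h-1-\ell\ge2\ell$. Thus $u'$ holds no $x_t$ with $t\in[q,s']$.

By (O2), applied to $\hat z'_{I,J},\hat x_q,\dots,\hat x_{s'}$, the node $u'$ holds $z'_{I,J}$. So does every node between $u$ and $u'$. This subpath sweeps $[c,c']$, and $J\subseteq[c,c']\subseteq[p+1,q-2]$. Take $J^*=J$.

*Case 2: $u$ holds $y_{I,J}$.* By Lemma 11, $B(u)$ contains a dense subset $Q$ of $\hat y'_{I,J'}$. The part of $\pi$ up to $u$ is an $\ell$-sweep of $[s,c]$. By (O3), it has a node $u'$ that holds $x_{c'}$ with $p+h-\ell\le c'\le p+h$. As $c'-p\ge3\ell$, this node holds no $x_t$ with $t\in[s,p]$.

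By (O2), applied to $\hat x_s,\dots,\hat x_p,Q$, we have $Q\subseteq B(u')$. Hence $Q$ lies in every bag between $u'$ and $u$. This subpath sweeps $[c',c]$, and $J'\subseteq[c',c]\subseteq[p+1,q-2]$. Take $J^*=J'$. ∎

### 6.3 Accumulating the Cost

We now apply Lemma 12 at all depths belonging to one domain.

**Lemma 13.** *Let $Z$ be a domain. Put $(\gamma,\ell)=(\alpha,5L)$ if $Z=[N]$, and $(\gamma,\ell)=(\beta,1)$ otherwise. Let $\pi$ be an $\ell$-sweep of an interval containing $Z$. Then there are an interval $[p,q]\subseteq Z$ and a subpath $\pi'$ of $\pi$ such that:*

1. *$\pi'$ is an $\ell$-sweep of an interval $[s,s']\subseteq[p+1,q-2]$, and if $Z=[N]$, then $[s,s']$ contains a segment;*
2. *for every node $u$ of $\pi'$, at least $\gamma$ labels of $\Lambda_u$ belong to the master bundle of $Z$, to shortcuts of $Z$, or to main bundles at positions in $Z\setminus[p+1,q-1]$.*

*Proof.* Starting with $I_0=Z$, apply Lemma 12 a total of $\gamma$ times, each time to the child and subpath just obtained. This is permitted because $D\ge200$: the intervals to which we apply it have length at least $DL$ if $Z=[N]$, and at least $D$ otherwise.

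We obtain intervals $I_0\supset I_1\supset\dots\supset I_\gamma$ and a final subpath $\pi'$. For each $j<\gamma$, all nodes of $\pi'$ carry a decoy $\sigma_j$ with index $(I_j,I_{j+1})$ and domain $Z$. Put $[p,q]=I_{\gamma-1}$. Statement 1 follows, since $I_\gamma$ is a segment when $Z=[N]$.

Let $u$ be a node of $\pi'$. By Lemma 8, for each $j$ the set $\Lambda_u$ includes a bundle whose target contains $\sigma_j$. This is the master bundle of $Z$, a main bundle at a position in the span of $\sigma_j$, or a shortcut of $Z$ at a position in $I_j\setminus I_{j+1}$.

The span of $\sigma_j$ lies in $Z\setminus[p+1,q-1]$, and a bundle of either of the first two kinds has at least $\gamma$ labels. So we are done if one of these kinds occurs. Otherwise we have $\gamma$ different shortcuts, because the sets $I_j\setminus I_{j+1}$ are disjoint. ∎

Call a label *local* to a segment $Z$ if it belongs to the master bundle of $Z$, to a shortcut of $Z$, or to a main bundle at a position in $Z$. All other labels are *foreign* to $Z$.

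**Lemma 14.** *There are a segment $Z$ and a $1$-sweep $\pi$ of an interval containing $Z$ such that, for every node $u$ of $\pi$, the set $\Lambda_u$ has at least $\alpha$ labels foreign to $Z$.*

*Proof. Case 1: no node holds sites $x_a,x_b$ with $b-a>5L$.* A path from $T[\hat x_1]$ to $T[\hat x_N]$ is then a $5L$-sweep of $[N]$. Apply Lemma 13 to the domain $[N]$. Let $\pi$ be the resulting sweep of $[s,s']\subseteq[p+1,q-2]$, and let $Z\subseteq[s,s']$ be a segment. The $\alpha$ labels given by the lemma are foreign to $Z$.

Suppose a node $u$ of $\pi$ holds $x_t,x_{t'}$ with $t,t'\in[s,s']$ and $t'-t\ge2$. By (O1), $\Lambda_u$ includes two main bundles at positions in $[p+1,q-1]$. These are disjoint from the $\alpha$ labels above, so $|\Lambda_u|\ge2m+\alpha\ge w$. This is impossible, and hence $\pi$ is a $1$-sweep.

*Case 2: some node $u_0$ holds $x_a,x_b$ with $b-a>5L$.* Put $\mu=\lfloor(a+b)/2\rfloor$, and take a path from $u_0$ to $T[\hat x_\mu]$. By (O2), the two ends of each edge of this path hold a common chain site with index in $[a,\mu]$. They also hold a common chain site with index in $[\mu,b]$.

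Let $u_2$ be the first node of the path that holds some $x_c$ with $c\in[\mu-1,\mu+1]$. By (O1), $u_2\ne u_0$. Let $u_1$ be its predecessor. Every node from $u_0$ to $u_1$ holds one chain site with index in $[a,\mu-2]$ and another with index in $[\mu+2,b]$.

Moreover, $u_1$ and $u_2$ hold common sites $x_{c^-},x_{c^+}$ with $c^-\le\mu-2$ and $c^+\ge\mu+2$. Since $u_2$ also holds $x_c$, observation (O1) forces $c^-=\mu-2$ or $c^+=\mu+2$.

If $c^-=\mu-2$, let $\pi$ be the path from $u_0$ to $u_1$. Each of its nodes holds a chain site with index at least $\mu+2$. By (O1), $\pi$ is therefore a $1$-sweep of $[a,\mu-2]$, and each $\Lambda_u$ on it includes a main bundle at a position outside this interval.

If $c^+=\mu+2$, let $\pi$ be the path from $u_1$ to $u_0$. Each of its nodes holds a chain site with index at most $\mu-2$. So $\pi$ is a $1$-sweep of $[\mu+2,b]$, and each $\Lambda_u$ on it includes a main bundle at a position at most $\mu-1$.

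In either event, the swept interval has at least $2L$ positions and thus contains a segment $Z$. The main bundle just found supplies $m\ge\alpha$ labels foreign to $Z$. ∎

*Proof of Theorem 7.* Take $Z$ and $\pi$ from Lemma 14, and apply Lemma 13 to them. Let $u$ be the first node of the resulting subpath. It holds a site $x_s$ with $s\in[p+1,q-2]$, where $[p,q]\subseteq Z$. The set $\Lambda_u$ contains three disjoint groups of labels:

- $\alpha$ labels foreign to $Z$, by Lemma 14;
- $\beta$ labels local to $Z$, none of them in a main bundle at a position in $[p+1,q-1]$, by Lemma 13;
- the $m$ labels of a main bundle at a position in $[p+1,q-1]$, by (O1).

Thus $|\Lambda_u|\ge\alpha+\beta+m=w$, a contradiction. So no TD of $H$ has all its bags in $\mathsf{Soft}^i_{H,w-1}$, and $shw^i(H)\ge w$. Lemma 9 and (1) now give $hw(H)=shw^0(H)=\dots=shw^i(H)=w$. Lemma 10 and the vertex count in Section 5.1 complete the proof. ∎

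## 7 Prescribing the Profile

Theorem 7 places a drop after any order $i\ge0$. We still need a drop between $hw$ and $shw^0$. For this, we make every bag of Lemma 10 available through a region of its own.

**Lemma 15.** *For $k\ge7$ and $k<w\le3k-12$, there is a connected hypergraph $H(-1,k,w)$ with $hw=w$ and $shw^0\le k$.*

*Proof.* Start with $H=H(0,k,3k-12)$ and the sets $F_t$ from Lemma 10. For each $t\in[N]$, choose an edge $f_t$ of the main bundle at $t$. Add a new vertex $\diamond_t$, the edges $\{\diamond_t,v\}$ for $v\in\hat F_t$, and the edge $f_t\cup\{\diamond_t\}$. Call the result $H^*$. Since $H$ has all singleton edges, $H^*$ induces exactly $H$ on $V(H)$. Hence $hw(H^*)\ge3k-12$.

For a set $X$ of vertices from the clouds of gate sites, let $H_X$ be the subhypergraph of $H^*$ induced on $V(H^*)\setminus X$. It is connected.

*Claim.* $shw^0(H_X)\le k$ for every such $X$.

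Take the TD of Lemma 10, attach a leaf with bag $\hat F_t\cup\{\diamond_t\}$ to each node $t$, and remove $X$ from all bags. This is a TD of $H_X$. The verification of CompNF in Lemma 10 used only adjacency to chain clouds. These clouds are intact and $\diamond_t$ is adjacent to $\hat x_t$, so the verification still applies.

Let $\lambda_t$ consist of the edges of the main bundle and the four shortcuts at $t$, restricted to $H_X$. These at most $k$ edges cover $\hat F_t\setminus X$ and avoid $\diamond_t$. Thus

$$R_t=(\hat F_t\setminus X)\cup\{\diamond_t\}$$

is a region of $\lambda_t$. The bag at $t$ is $(\bigcup\lambda_t)\cap R_t$. Replacing $f_t$ by $f_t\cup\{\diamond_t\}$ in the union gives the new leaf bag. The star leaves remain unions of at most $m+1$ edges. This proves the claim.

If $X$ contains all vertices of all gate clouds, then each bag of this TD is a union of at most $m+1$ edges. In that case $hw(H_X)\le k$.

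Now restore the vertices of $X$ one at a time. Restoring a vertex $v$ raises $hw$ by at most one. Indeed, take an HD without $v$, replace its edges by edges of which they are restrictions, and choose an edge $f\ni v$. Add $f$ to every $\lambda(u)$ and its vertices to every bag. Every vertex newly covered by some $\lambda(u)$ or newly added to a bag now lies in all bags, so the special condition is preserved.

The width starts below $w$ and ends at $w$ or above. Some $H_X$ therefore has $hw(H_X)=w$. ∎

We can now prove the main theorem.

**Theorem 16.** *Let $k\ge7$, and let*

$$3k-12\ \ge\ w_{-1}\ \ge\ w_0\ \ge\ w_1\ \ge\ \cdots$$

*be a sequence of integers that is eventually equal to $k$. There is a hypergraph $H$ with*

$$hw(H)=w_{-1},\qquad shw^j(H)=w_j\ \text{ for all }j\ge0,\qquad ghw(H)=k.$$

*Proof.* For each of the finitely many $i\ge-1$ with $w_i>w_{i+1}$, let $H_i=H(i,k,w_i)$. Let $H$ be the disjoint union of these hypergraphs and the complete graph $K_{2k}$.

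Every TD of $K_{2k}$ has a bag containing all its vertices, and this bag is the union of a perfect matching. Hence all our measures equal $k$ on $K_{2k}$. Each $H_i$ has $ghw(H_i)\le k$, so $ghw(H)=k$.

Fix $j\ge-1$. If $i\ge j$, then $shw^j(H_i)=w_i\le w_j$. If $i<j$, then $shw^j(H_i)\le k$. By Lemma 2, $shw^j(H)\le w_j$.

If $w_j=k$, equality follows from (1). Otherwise let $i\ge j$ be the last index with $w_i=w_j$, so that $H_i$ is one of the parts. For $j=-1$, we have $hw(H)\ge hw(H_i)=w_j$. For $j\ge0$, suppose that $shw^j(H)<w_j$. By Lemma 2, $H_i$ then has a TD with bags in

$$\mathsf{Soft}^j_{H_i,w_i-1}\subseteq\mathsf{Soft}^i_{H_i,w_i-1}.$$

This contradicts Theorem 7. ∎

**Example 1.** For $k=100$, the sequence $(288,200,200,200,199,100,100,\dots)$ is a profile. Here the first relaxation saves $88$, the next two iterations save nothing, and the following two save $1$ and $99$. Equal widths at consecutive orders therefore do not indicate that $ghw$ has been reached.

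**Corollary 17.** *For every $i\ge-1$ and $k\ge7$, some hypergraph satisfies $shw^i=3k-12$ and $shw^{i+1}=k$. In particular,*

$$\limsup_{k\to\infty}\ \max_{H:\ shw^{i+1}(H)=k}\ \frac{shw^i(H)}{k}=3\qquad\text{for every }i\ge-1.$$

*Proof.* Apply Theorem 16 to the sequence that equals $3k-12$ up to index $i$ and $k$ afterwards. The upper bound $shw^i\le3\,shw^{i+1}+1$ follows from (1). ∎

The case $i=-1$ answers the question of [6] on the gap between $shw$ and $hw$. The size bound in Theorem 7 also gives a matching lower bound for Theorem 5.

**Corollary 18.** *Fix $k\ge7$. The least order at which $shw^i(H)=k$ holds for all hypergraphs with $ghw(H)=k$ and at most $n$ vertices is $\Theta(\log n)$. Moreover, there is a constant $c_k>0$ such that, for all sufficiently large $n$, one of these hypergraphs has $shw^i=3k-12$ for every $i\le c_k\log n$.*

*Proof.* The upper bound is Theorem 5, since the rank is at most $n$. For the lower bound, take the disjoint union of $H(i,k,3k-12)$ and $K_{2k}$. By the proof of Theorem 16, it has $ghw=k$ and width $3k-12$ at all orders up to $i$. For fixed $k$, it has $2^{O(i+1)}$ vertices. ∎

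## 8 Conclusion

For $ghw=k\ge7$, and widths up to $3k-12$, the only constraints on the soft hierarchy are that it is non-increasing and eventually reaches $k$. Each step, including the first relaxation of $hw$, can thus recover almost the whole factor of three. No fixed order has a better asymptotic worst-case ratio to $ghw$ than $hw$ itself. On the other hand, logarithmically many iterations always suffice. For CQs of arity at most eight, for instance, $shw^3$ already equals $ghw$.

Two quantitative questions remain. Our constructions do not cover $k\le6$, or profiles that start between $3k-11$ and $3k+1$. Also, the upper bound on convergence is independent of $k$, whereas our lower bound is $\Omega(\log n/(k^2\log k))$. We do not know how the worst-case number of iterations depends on $k$.

## A Further Details on Section 3

*Proof of Lemma 2.* A region of $\lambda$ in $H$ lies in one part $H_j$, where it is a region of $\lambda\cap E(H_j)$. Conversely, every region in $H_j$ is a region of the same edge set in $H$.

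Suppose that the non-empty members of $E^{(i)}$ for $H$ are exactly those for the parts. This is true for $i=0$. In a set $(\bigcup\lambda_1)\cap R$ with $R\subseteq V(H_j)$, members of $\lambda_1$ from other parts contribute nothing. Hence $\mathsf{Soft}^i_{H,k}=\bigcup_j\mathsf{Soft}^i_{H_j,k}$. Sets from different parts have empty intersection, so the supposition holds for $i+1$ as well.

The restriction of a bag to $V(H_j)$ is thus either the bag itself or the empty set. The empty set is admissible, with $\lambda_1=\emptyset$. This proves statement 1.

For statement 2, take optimal decompositions of the parts, and make all other roots children of the first root. Edge covers and the special condition are preserved because the parts are disjoint. Soft bags remain admissible by statement 1 and monotonicity in $k$. At a newly attached root, the set in (2) is $V(H_j)$, which is non-empty and connected. At all other children this set is unchanged. ∎

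## B Further Details on Section 4

*Proof of Lemma 4.* In a rooted GHD, let $top(v)$ be the highest node whose bag contains $v$. Let $\Phi$ be the sum of the depths of $top(v)$ over all vertices $v$. Among the rooted GHDs of width at most $k$ and depth at most $\delta$, choose one with minimum $\Phi$. For a child $c$ of $u$, we have

$$B(T_c)\setminus B(u)=\{v: top(v)\in T_c\}. \tag{5}$$

First establish CompNF by the splitting procedure of [4], working downwards from the root. Let $K_1,\dots,K_s$ be the connected components of the set in (5), possibly with $s=0$. Replace $T_c$ by $s$ copies attached to $u$. In copy $j$, keep the edge covers and intersect all bags with $K_j\cup B(u)$.

An edge previously contained in a bag of $T_c$ lies in $B(u)$ or in some $K_j\cup B(u)$, so it is still contained in a bag. The connectedness condition is preserved. Neither the width nor the depth grows, and each $top(v)$ keeps its depth. Condition (2) at previously processed children is unaffected. After at most $\delta$ levels, we have a GHD in CompNF with the same value of $\Phi$.

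Next, while there are adjacent nodes $u,u'$ and a vertex $v\in(B(u')\cap\bigcup\lambda(u))\setminus B(u)$, add $v$ to $B(u)$. The result is again a GHD. The node $u$ cannot be the parent of $u'$, since the step would then decrease $\Phi$. So no $top(v)$ changes, and CompNF is preserved by (5). The process terminates because bags only grow. At the end, (3) holds. ∎

*Proof of Theorem 6.* By Lemma 2, we may assume that $H$ is connected. It suffices to show that every non-empty $f\in E^{(i)}$ belongs to $E^{(2\rho)}$. By induction on $i$, the set $f$ is contained in an edge $e$ and is a union of intersections of filters. For $k=1$, it is a single intersection of filters.

A non-empty intersection of filters that is contained in $e$ can be written as the intersection of $e$ with at most $r-1$ filters: keep one filter for each vertex of $e$ that must be excluded. By Lemma 3, such a set belongs to $E^{(\rho)}$. This settles the case $k=1$.

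For $k\ge2$, choose for each $v\in f$ one of the intersections that contains $v$. This expresses $f$ as a union of at most $r\le2^\rho$ subsets of $e$, all in $E^{(\rho)}$. If $f_1,f_2\in E^{(j)}$ are subsets of $e$, then

$$f_1\cup f_2=e\cap\big((f_1\cup f_2)\cap V(H)\big)\in E^{(j+1)}.$$

After $\rho$ rounds of pairwise unions, we obtain $f\in E^{(2\rho)}$. ∎
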